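\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{An Asymptotically Sharp Limit on Wideband Source Enumeration with Sparse Linear Arrays under Worst-Case Spectral Ripple}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandwidth lets a sparse array count more sources than its difference co-array has lags when the source spectra are flat. This paper determines how much of that advantage survives when they are only nearly flat. The sources are uncorrelated, Gaussian and separated in direction. Each spectrum is at least $1$ and varies arbitrarily within a range of width $\rho$. The receiver may choose the scale of its linear array, its frequency bins and its number of snapshots. For every fixed geometry, the largest number of sources that can be counted in the worst case is $(G_*+o(1))/\rho$ as $\rho\to0$. Here $G_*$ is the best ratio of peak to mean absolute response among windows on the nonzero lags. Lag-windowed periodogram averaging attains this limit with one snapshot, given enough aperture and bins. Beyond it, two scenes with different numbers of sources produce identically distributed data at all frequencies. For a hole-free co-array with lags $0,\dots,P-1$ and any $\rho\le1$, the limit has order $P/\rho$. Counting with small relative error then remains possible up to order $P/\rho^2$ sources and, within a logarithmic factor, no further. The constant $G_*$ has order $N^2$ for $N$-sensor nested arrays, but only order $N$ for generic arrays, which have more lags.
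\end{abstract}

\section{Introduction}

Sparse arrays such as minimum redundancy arrays (MRAs) and nested arrays measure on the order of $N^2$ spatial correlation lags with $N$ sensors \cite{MRA,Nested}. Contiguous lags $0,\dots,P-1$ fill a $P\times P$ augmented covariance matrix (ACM), whose eigenvalues can reveal up to $P-1$ uncorrelated sources. Wideband signals offer a second resource. Hinich observed that averaging beamformer outputs over frequency removes grating lobes, which move with frequency while the sources stay in place \cite{Hinich}. Liu and Buck brought this periodogram averaging (AP) to sparse array source enumeration and combined it with their MDLgap criterion \cite{LiuBuck,LiuBuck2}. Their simulations, with exactly flat spectra, count more sources than sensors from few snapshots. Because their scheme passes through an ACM, it cannot report more than $P-1$ sources. This paper asks how far that number can be raised, by periodogram averaging or by any other method.

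Earlier work shows that bandwidth can raise it considerably. Multi-frequency co-arrays treat each product of a lag and a frequency as a new virtual lag \cite{Moulton,BouDaher}, and related constructions appear in gridless direction finding \cite{Wu} and angle imaging \cite{ZhouDai}. Cram\'er--Rao analyses also find that wideband models can resolve more sources than narrowband ones, and they quantify the value of knowing that the spectra are flat or proportional \cite{Liang19,Liang21}. Two difficulties remain. First, real spectra obey such models only approximately. Departures from flatness have been handled by group sparse recovery \cite{BouDaher}, by finite basis expansions \cite{ZhouDai}, and by spectral corrections in radio astronomy \cite{Conway}. Second, a count of virtual lags or a local rank condition does not say whether a small departure can imitate an entire source. To our knowledge, no earlier result gives the number of countable sources as a function of the spectral tolerance, with a bound that applies to all enumerators.

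We determine this number for spectra with arbitrary ripple of peak-to-peak size at most $\rho$, relative to the minimum source power. For each fixed geometry, with the scale of the array left free, it is asymptotic to $G_*/\rho$ as $\rho\to0$. The constant $G_*$ is given by a convex problem on the co-array. Counting the peaks of a lag-windowed averaged periodogram attains this limit. The main work is the matching example, which must hide a source exactly at every frequency, including those at which many sources alias onto one another. For hole-free co-arrays we also determine, within a logarithmic factor, how the counting error grows once the limit is exceeded by a logarithmic factor.

Three ideas are borrowed. Pairing a linear estimator with a hardest pair of scenes is the duality of optimal recovery \cite{Donoho}. The filter in Lemma~\ref{lem:filter} is due to Ostrovskii \cite{Ostrovskii}. The use of multiplicative F{\o}lner sets to defeat all dilations at once comes from Eberhard's work on sum-free sets \cite{Eberhard}.

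\section{Problem Formulation}

\subsection{Wideband Signal Model}

Let $N\ge2$ sensors lie at positions $dy_1,\dots,dy_N$ on a line. The distinct real numbers $y_n$ are the \emph{geometry}, and $d>0$ is the \emph{scale}. Let $\cK$ be the set of distinct positive differences $y_n-y_{n'}$, let $K=|\cK|$, and let $\eta(k)$ count the pairs with difference $k$. The co-array is \emph{hole-free} if $\cK=\{1,\dots,P-1\}$. With propagation speed $c$, write $\phi=2\pi fd/c$, and let $\phi_m$ be its value in the bin $f_m$. As in \cite{LiuBuck}, snapshot $l$ in bin $m$ is
\begin{equation}
\mathbf{x}_l(f_m)=\mathbf{A}(f_m)\mathbf{s}_l(f_m)+\mathbf{n}_l(f_m),\qquad
[\mathbf{A}(f_m)]_{n,i}=e^{-j\phi_my_nu_i}.
\end{equation}
Source $i$ has directional cosine $u_i\in[-1,1]$, spectrum $p_i(f)$ and amplitude $CN(0,p_i(f_m))$. The noise is $CN(\mathbf 0,\sigma^2\mathbf I)$. All amplitudes and noise vectors are independent. The distribution of the data is therefore determined by the correlations
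\begin{equation}\label{eq:corr}
r_f(k)=\sum_ip_i(f)e^{-jk\phi u_i}+\sigma^2\mathbf 1_{\{k=0\}},\qquad k\in\cK\cup\{0\}.
\end{equation}

A \emph{scene} consists of the directions, the spectra and the noise power. The class $\mathcal S(D,\rho,\Delta,S)$ contains the scenes with at most $D$ sources such that
\begin{equation}\label{eq:class}
\inf_fp_i\ge1,\qquad \sup_fp_i-\inf_fp_i\le\rho,\qquad
|u_i-u_{i'}|\ge\Delta\ \ (i\ne i'),\qquad \sigma^2+\sum_i\sup_fp_i\le S.
\end{equation}
We call $\rho$ the \emph{ripple}. For sources of power close to $1$, a ripple of $0.1$ is about $0.4$ dB peak to peak. No smoothness in $f$ is assumed.

\subsection{Enumeration Capacity}

A \emph{receiver} consists of a scale, a finite set of bins, a number of snapshots and an estimator $\hat D$. It may depend on $D,\rho,\Delta$ and $S$. The \emph{capacity} $D_*(\rho)$ of a geometry is the supremum of the integers $D$ with the following property. For every $\Delta>0$ and $S\ge1$, some receiver returns the correct count with probability at least $2/3$ on every scene in $\mathcal S(D,\rho,\Delta,S)$. Thus the capacity is the limit that remains when aperture, bandwidth and observation time are all free.

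If $F$ is a uniform limit of trigonometric polynomials with arbitrary real frequencies, let $\mean F$ denote its mean value. The average of $F$ over an interval tends to $\mean F$ as the length grows, uniformly in the position of the interval. A \emph{lag window} is a real vector $w=(w_k)_{k\in\cK}$ with $\sum_kw_k=1$. Define its response, its gain and the gain of the array by
\begin{equation}\label{eq:gain}
q(t)=\sum_{k\in\cK}w_k\cos kt,\qquad G(w)=\frac1{\mean{|q|}},\qquad G_*=\max_wG(w).
\end{equation}
The maximum exists because $\mean{|q|}$ is convex in $w$ and at least $\max_k|w_k|/2$.

\begin{theorem}\label{thm:main}
For every linear array geometry and every $\rho>0$,
\begin{equation}\label{eq:finite}
\lfloor G_*/\rho\rfloor\le D_*(\rho)<(4K+2)(1+1/\rho).
\end{equation}
For every fixed geometry,
\begin{equation}\label{eq:limit}
\lim_{\rho\to0}\rho D_*(\rho)=G_*.
\end{equation}
\end{theorem}

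Section~\ref{sec:scheme} proves the lower bound on $D_*$ with one snapshot in any prescribed band. Section~\ref{sec:limits} proves the upper bounds, which hold even if the noise power is known or zero. Section~\ref{sec:geom} evaluates $G_*$.

\section{Proposed Wideband Source Enumeration Scheme}\label{sec:scheme}

\subsection{Lag-Windowed Periodogram Averaging}

Fix a band $[f_1,f_1+B]$ with $B>0$, and use the bins $f_m=f_1+(m-1)B/M$ for $m=1,\dots,M$. Put $W=2\pi Bd/c$. From a single snapshot, let $\hat r_m(k)$ be the average of $x_n(f_m)x_{n'}^*(f_m)$ over the $\eta(k)$ pairs with $y_n-y_{n'}=k$. The lag-windowed wideband periodogram and its expectation are
\begin{equation}\label{eq:T}
T(u)=\avg_m\sum_{k\in\cK}w_k\operatorname{Re}\big[\hat r_m(k)e^{jk\phi_mu}\big],\qquad
\E T(u)=\sum_i\avg_m\,p_i(f_m)\,q\big(\phi_m(u-u_i)\big),
\end{equation}
where $\avg$ denotes the arithmetic mean. The window $w^\circ_k=2\eta(k)/(N(N-1))$ gives the conventional averaged periodogram of \cite{LiuBuck}, normalized and with its zero lag removed.

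The enumerator evaluates $T$ on a finite grid $U\subset[-1,1]$ and marks the points where $T(u)>\tau$. It returns the size $\hat D$ of a largest set of marked points with pairwise distances at least $\Delta/2$. A greedy scan from left to right finds such a set. The following lemma makes Hinich's observation quantitative.

\begin{lemma}\label{lem:sweep}
Let $F$ be a Lipschitz uniform limit of trigonometric polynomials, and let $\zeta>0$. For all sufficiently large $W$, and then all sufficiently large $M$,
\begin{equation}\label{eq:sweep}
\Big|\avg_mF(\phi_mv)-\mean F\Big|\le\zeta\qquad\text{whenever }\Delta/4\le|v|\le2.
\end{equation}
If $F$ has period $2\pi$ and $|F|\le1$, the left side is at most $16\pi/(W\Delta)+\operatorname{Lip}(F)W/M$.
\end{lemma}
\begin{IEEEproof}
The points $\phi_mv$ are equally spaced, with step at most $2W/M$, in an interval of length $W|v|\ge W\Delta/4$. The average of $F$ at these points is within $\operatorname{Lip}(F)W/M$ of its average over the interval, which tends uniformly to $\mean F$. In the periodic case only one incomplete period contributes to the second error, which is therefore at most $4\pi/(W|v|)$.
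\end{IEEEproof}

\subsection{Consistency Proof}

\begin{proposition}\label{prop:ach}
Let $G=G(w)$ and $D\ge1$, and suppose that $g=1-(D-\frac12)\rho/G>0$. Set $\tau=D\rho/(2G)+g/2$. For a sufficiently large scale and a sufficiently fine grid, the error probability of $\hat D$ tends to zero as $M\to\infty$, uniformly on $\mathcal S(D,\rho,\Delta,S)$.
\end{proposition}
\begin{IEEEproof}
Put $\zeta=g/(4S)$ and apply Lemma~\ref{lem:sweep} to $q$ and $|q|$. Choose $U$ so fine that every direction $u_i$ has a grid point $\tilde u_i$ with
\begin{equation}\label{eq:grid}
|\tilde u_i-u_i|<\Delta/4,\qquad q\big(\phi_m(\tilde u_i-u_i)\big)\ge1-\zeta\quad\text{for all }m.
\end{equation}
The grid does not depend on $M$, because the band is fixed. Call a grid point \emph{empty} if it is at least $\Delta/4$ from every source. If every $\tilde u_i$ is marked and no empty point is marked, then $\hat D$ is correct. Indeed, the $\tilde u_i$ are $\Delta/2$-separated, and a $\Delta/2$-separated set has at most one point closer than $\Delta/4$ to each source.

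Write $p_i(f)=\bar p_i+e_i(f)$, where $\bar p_i$ is the midpoint of $\inf p_i$ and $\sup p_i$. Then $\sup|e_i|\le\rho/2$. Since $\mean q=0$, a source at least $\Delta/4$ from $u$ contributes to $\E T(u)$ a term of magnitude at most
\[
\bar p_i\zeta+\sup|e_i|\,(1/G+\zeta)\le\rho/(2G)+\zeta\sup p_i.
\]
At an empty point, therefore, $\E T\le D\rho/(2G)+\zeta S=\tau-g/4$. At $\tilde u_i$, source $i$ contributes at least $1-\zeta$, so $\E T\ge1-(D-1)\rho/(2G)-\zeta S=\tau+g/4$.

It remains to control the fluctuations. The $M$ terms of $T(u)$ are independent Hermitian forms in circular Gaussian vectors. After centering, each has the form $\sum_s\lambda_s(Z_s-1)$ with independent unit exponential variables $Z_s$. Each product $x_nx_{n'}^*$ has variance at most $S^2$, so $\sum_s\lambda_s^2\le V:=\|w\|_1^2S^2$. The inequality $-x-\log(1-x)\le x^2$ for $|x|\le1/2$ bounds the moment generating function of each centered term by $e^{\theta^2V}$ when $|\theta|\le1/(2\sqrt V)$. Since $V\ge1$, Chernoff's bound gives
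\begin{equation}\label{eq:conc}
\Pr\Big\{\max_{u\in U}|T(u)-\E T(u)|\ge x\Big\}\le2|U|e^{-Mx^2/(4V)},\qquad0<x\le1.
\end{equation}
Taking $x=g/4$ completes the proof.
\end{IEEEproof}

An optimal window has $g>0$ whenever $D\le G_*/\rho$, which proves the lower bound in \eqref{eq:finite}. For a nonnegative window on a hole-free co-array, $|q|\le1$ and $\operatorname{Lip}(q)\le P$. The explicit part of Lemma~\ref{lem:sweep} then shows that
\[
W=O\big(S/(g\Delta)\big),\qquad M=O\big((S/g)^2(P/\Delta+\log|U|)\big)
\]
suffice. We have not optimized these polynomial requirements. They give $PW/M\le\zeta$, so the travel time across the array stays short compared with the segment duration $M/B$, as the model requires. The scale $d$ is in general much larger than half a wavelength.

\section{Limits for All Enumerators}\label{sec:limits}

\subsection{Masking a Source with Ripple}

\begin{lemma}\label{lem:mask}
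Let $v_1,\dots,v_n$ be distinct nonzero directions. Suppose that an interval of length at most $2\rho$ contains $0$ and, for every real $\phi$, contains numbers $\delta_1(\phi),\dots,\delta_n(\phi)$ with
\begin{equation}\label{eq:mask}
\sum_{i=1}^n\delta_i(\phi)e^{-jk\phi v_i}=1\qquad\text{for all }k\in\cK\cup\{0\}.
\end{equation}
Then $D_*(\rho)\le n$.
\end{lemma}
\begin{IEEEproof}
The first scene has spectra $1+\rho+\delta_i/2$ at the directions $v_i$. The second has spectra $1+\rho-\delta_i/2$ there, and an additional flat source of unit power at $u=0$. Give them the same noise power. All spectra lie in $[1,1+2\rho]$ and have ripple at most $\rho$. Both scenes belong to $\mathcal S(n+1,\rho,\Delta,S)$ for values of $\Delta$ and $S$ that do not depend on the receiver. By \eqref{eq:corr} and \eqref{eq:mask}, their data have the same distribution. No estimator is correct with probability $2/3$ on both.
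\end{IEEEproof}

Equally spaced sources can mask a source through the reproducing filter of \cite[Prop.~2.1]{Ostrovskii}. We include its construction because we later need its dependence on $\theta$.

\begin{lemma}\label{lem:filter}
For every integer $J\ge1$ and real $\theta$, there are real numbers $\gamma_s$, $|s|\le J$, such that
\begin{equation}\label{eq:filter}
\sum_s\gamma_se^{-jk\theta s}=1\ \ (k\in\cK\cup\{0\}),\qquad
\max_s|\gamma_s|\le\frac{2K+1}{J+1},\qquad\sum_s\gamma_s^2\le\frac{2K+1}{J+1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathbf v(\omega)=(e^{j\omega a})_{a=0}^J$. Let $\Pi$ be the orthogonal projector onto the span of the $\mathbf v(k\theta)$ with $k\in\{0\}\cup\pm\cK$. This span is closed under conjugation, so $\Pi$ is real. Put $\gamma_s=(J+1)^{-1}\sum_{a-b=s}\Pi_{ab}$. Then
\[
\sum_s\gamma_se^{-j\omega s}=\frac{\|\Pi\mathbf v(\omega)\|^2}{J+1}\in[0,1],
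\]
with value $1$ at each $\omega=k\theta$. The mean of this function is $\gamma_0=\operatorname{rank}\Pi/(J+1)$. The mean bounds every Fourier coefficient and, by Parseval's identity, the sum of their squares.
\end{IEEEproof}

Take $J+1=\lceil(2K+1)(1+1/\rho)\rceil$ and $\theta=\phi/J$. For $0<|s|\le J$, put $v_s=s/J$ and $\delta_s=\gamma_s/(1-\gamma_0)$. Then \eqref{eq:mask} holds, and $|\delta_s|\le(2K+1)/(J-2K)\le\rho$. Lemma~\ref{lem:mask} gives $D_*(\rho)\le2J$, which proves the upper bound in \eqref{eq:finite}.

\subsection{Proof of the Sharp Constant}

The gain $G_*$ is defined through a mean over all phases. A receiver, however, can select frequencies at which the phases of the sources are far from uniformly distributed. The next proposition constructs directions for which no such choice helps. These directions are nearly invariant under dilation. At every frequency, their phases behave like a mixture of the uniform distribution and a point mass at the phase of the masked source.

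\begin{proposition}\label{prop:folner}
For every geometry and $0<\epsilon\le1$, there are a finite set $\cA\subset(0,\infty)$ and an interval $I\ni0$ of length $2(G_*+\epsilon)$ with the following property. For every real $t$, there are $\beta_a(t)\in I$, $a\in\cA$, such that
\begin{equation}\label{eq:beta}
\avg_{a\in\cA}\beta_a(t)\cos(kat)=1\qquad\text{for all }k\in\cK\cup\{0\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
In this proof $q$ ranges over the real span $\cV$ of $1$ and the functions $\cos kt$, $k\in\cK$. For a cosine polynomial $F$, let $\|F\|$ be the sum of the magnitudes of its coefficients. This norm is submultiplicative and bounds $\sup|F|$. We make three preparations and then treat two cases.

\textit{Step 1: The dual inequality.}
On the zero-mean subspace of $\cV$ we have $|q(0)|\le G_*\mean{|q|}$. By the Hahn--Banach theorem, the functional $q\mapsto q(0)$ on this subspace extends to $\cV$ with the same bound. The extension has the form $q(0)-\mu\mean q$ for a real $\mu$. Hence
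\[
q(0)\le\mu\mean q+G_*\mean{|q|},\qquad q\in\cV.
\]
The choices $q=1+\cos kt$ and $q=\cos kt-1$ give $\mu+G_*\ge2$ and $\mu-G_*\le0$. Define
\[
I=[\mu-G_*-\epsilon,\ \mu+G_*+\epsilon]\supset[-\epsilon,2],\qquad
\psi(y)=\max_{\beta\in I}\beta y=\mu y+(G_*+\epsilon)|y|,
\]
and let $\Gamma=\max_{\beta\in I}|\beta|$. Then $\max(0,y)\le\psi(y)\le\Gamma|y|$.

As the $\beta_a$ range over $I$, the left sides of \eqref{eq:beta} fill a compact convex subset of $\mathbb R^{K+1}$. By the separation theorem, this set contains the all-ones vector if
\begin{equation}\label{eq:goal}
q(0)\le\avg_{a\in\cA}\psi(q(at))\qquad\text{for all }q\in\cV.
\end{equation}
It suffices to prove \eqref{eq:goal} when $\|q\|=1$ and $q(0)>0$. Each of the $K+1$ coefficients of $q$ has magnitude at most $2\mean{|q|}$. Such a $q$ therefore satisfies
\begin{equation}\label{eq:slack}
\mean{\psi(q)}\ge q(0)+\epsilon\mean{|q|}\ge q(0)+\frac{\epsilon}{2K+2}.
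\end{equation}

\textit{Step 2: Extrapolation near a grating lobe.}
We claim that there are positive integers $b_1,\dots,b_K$ and $\chi\in(0,1)$ such that, for all $q\in\cV$,
\begin{equation}\label{eq:extrap}
q(0)\le\frac35\psi(q(t))+\frac1{5K}\sum_{i=1}^K\psi(q(b_it))
\qquad\text{whenever }\sum_{k\in\cK}(1-\cos kt)\le\chi.
\end{equation}
The argument is a form of Richardson extrapolation. Let $b_0=1$ and $b_i=iR$ for $i\ge1$, where $R\ge2$ is an integer. The Lagrange weights that extrapolate from the nodes $b_i^2$ to $0$ are
\[
\ell_i^0=\prod_{s\ne i}\frac{b_s^2}{b_s^2-b_i^2}.
\]
They tend to $(1,0,\dots,0)$ as $R\to\infty$. Fix $R$ so that $0<\ell_0^0<6/5$ and $|\ell_i^0|<\epsilon/(5K)$ for $i\ge1$.

Let $C_b$ be the Chebyshev polynomial with $C_b(\cos x)=\cos bx$. Let $z_0=1$, and let $z_1,\dots,z_K$ list the values $\cos kt$. Consider the linear system for $\ell_0,\dots,\ell_K$ which requires the divided differences of $\sum_i\ell_iC_{b_i}(z)-1$ at $(z_0,\dots,z_r)$ to vanish for $r=0,\dots,K$. Its coefficients are polynomials in the $z_r$, so repeated nodes cause no difficulty. When all $z_r=1$, the coefficients are $C_{b_i}^{(r)}(1)/r!$, where
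\[
C_b^{(r)}(1)=\prod_{s=0}^{r-1}\frac{b^2-s^2}{2s+1}.
\]
This is a polynomial of exact degree $r$ in $b^2$, and it vanishes at $b=0$ for $r\ge1$. The system then says that $\sum_i\ell_ih(b_i^2)=h(0)$ for all polynomials $h$ of degree at most $K$. It is nonsingular, with solution $\ell^0$.

By continuity, for small enough $\chi$ the system has a solution $\ell$ obeying the same strict bounds as $\ell^0$. Newton's interpolation formula gives $\sum_i\ell_iC_{b_i}(z_r)=1$ for every $r$. Hence $q(0)=\sum_i\ell_iq(b_it)$ for all $q\in\cV$. The numbers $5\ell_0/3$ and $5K\ell_i$, $i\ge1$, all lie in $I$, and \eqref{eq:extrap} follows.

\textit{Step 3: The set $\cA$.}
Put
\[
\chi'=\frac{\chi}{20K},\qquad\zeta=\frac{\epsilon\chi'}{(2K+2)(4\Gamma+6)}.
\]
Choose a real polynomial $\Psi$ within $\zeta$ of $\psi$ on $[-1,1]$. Let $\Lambda\ge1$ bound the sum of the magnitudes of its coefficients, so that $\|\Psi(q)\|\le\Lambda$ when $\|q\|=1$. Let $n_0=\lceil1/\zeta\rceil$. Let $\Omega$ be the finite set consisting of $\cK$, the $b_i$, the integers $1,\dots,n_0$, and all positive sums of at most $\deg\Psi$ elements of $\pm\cK$.

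Under multiplication, $\Omega$ generates a finitely generated torsion-free abelian group, that is, a copy of some $\mathbb Z^r$. Let $\cA$ be a box in this group, so large that
\begin{equation}\label{eq:folner}
|\{a\in\cA:\omega a\notin\cA\}|\le(\zeta/\Lambda)|\cA|\qquad\text{for all }\omega\in\Omega.
\end{equation}
This choice does not depend on $t$ or $q$.

Now fix $t$ and put $\alpha=\avg_a\cos(at)\in[-1,1]$. By \eqref{eq:folner}, $\avg_a\cos(\omega at)$ is within $2\zeta/\Lambda$ of $\alpha$ for every $\omega\in\Omega$. Thus every cosine polynomial $F$ with frequencies in $\Omega\cup\{0\}$ satisfies
\begin{equation}\label{eq:mixture}
\Big|\avg_aF(at)-(1-\alpha)\mean F-\alpha F(0)\Big|\le2\zeta\|F\|/\Lambda.
\end{equation}
Apply this to $F(x)=|n_0^{-1}\sum_{s=1}^{n_0}e^{jsx}|^2\ge0$, which has $\mean F=1/n_0$ and $F(0)=\|F\|=1$. It follows that $\alpha\ge-4\zeta$.

\textit{Case 1: Spread phases, $1-\alpha\ge\chi'$.}
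Apply \eqref{eq:mixture} to $\Psi(q)$ and replace $\Psi$ by $\psi$. The replacement costs at most $(1+|1-\alpha|+|\alpha|)\zeta\le4\zeta$. Therefore
\begin{align*}
\avg_a\psi(q(at))&\ge(1-\alpha)\mean{\psi(q)}+\alpha\psi(q(0))-6\zeta\\
&\ge q(0)+\frac{\chi'\epsilon}{2K+2}-4\Gamma\zeta-6\zeta=q(0).
\end{align*}
The second line uses \eqref{eq:slack}, $\alpha\ge-4\zeta$ and $0\le\psi(q(0))-q(0)\le\Gamma$.

\textit{Case 2: Aliased phases, $1-\alpha<\chi'$.}
Here
\[
\avg_a\sum_{k\in\cK}(1-\cos kat)\le K(\chi'+2\zeta)\le\chi/10.
\]
By Markov's inequality, \eqref{eq:extrap} applies at the point $at$ for at least nine tenths of the $a\in\cA$. By \eqref{eq:folner}, all the $b_ia$ lie in $\cA$ except for a fraction at most $K\zeta\le1/10$ of the $a$. At least $\frac45|\cA|$ elements have both properties. Sum \eqref{eq:extrap} over these elements. Since $\psi\ge0$ and each map $a\mapsto b_ia$ is injective,
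\[
\frac45|\cA|\,q(0)\le\Big(\frac35+\frac15\Big)\sum_{a\in\cA}\psi(q(at)).
\]
This proves \eqref{eq:goal} in both cases.
\end{IEEEproof}

We now complete the proof of Theorem~\ref{thm:main}. Proposition~\ref{prop:folner} holds for all $t$, so we may rescale $\cA$ into $(0,1/2]$. Choose $\xi\in(0,1]$ such that consecutive elements of $\cA$ have ratio at least $1+2\xi$. Put
\[
J=\Big\lceil\frac{G_*+\epsilon}{2\rho|\cA|}\Big\rceil,\qquad\lambda_s=1+\xi s/J,\quad s=1,\dots,J.
\]
The $2J|\cA|$ directions $\pm\lambda_sa$ are distinct and lie in $[-1,1]$. Assign the number $\delta=\beta_a(\lambda_s\phi)/(2J|\cA|)$ to both $\lambda_sa$ and $-\lambda_sa$. The sine terms cancel, so \eqref{eq:beta} gives \eqref{eq:mask}. These numbers lie in $I/(2J|\cA|)$, which has length at most $2\rho$. Lemma~\ref{lem:mask} yields
\begin{equation}
D_*(\rho)\le\frac{G_*+\epsilon}{\rho}+2|\cA|.
\end{equation}
The set $\cA$ does not depend on $\rho$. Letting $\rho\to0$ and then $\epsilon\to0$, and using the lower bound in \eqref{eq:finite}, proves \eqref{eq:limit}. \hfill$\blacksquare$

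The sources in this example are at least $\xi\min\cA/J$ apart. Their separation is thus inversely proportional to their number, with a constant that depends on the geometry and on $\epsilon$. We give no rate of convergence in \eqref{eq:limit}. At a fixed ripple, \eqref{eq:finite} is the applicable bound.

\subsection{Approximate Enumeration Beyond the Capacity}

Exceeding the capacity does not immediately make the count useless. Let $E_*(D,\rho)$ be the least integer $E$ such that, for every $\Delta$ and $S$, some receiver errs by at most $E$ sources with probability at least $2/3$ on every scene in $\mathcal S(D,\rho,\Delta,S)$.

\begin{theorem}\label{thm:approx}
Let the co-array be hole-free, let $0<\rho\le1$, and let $D\ge P$. Then
\begin{equation}\label{eq:Eup}
E_*(D,\rho)\le64\rho^2D^2/P.
\end{equation}
There are absolute constants $\kappa_0,\kappa_1>0$ such that, if also $D\ge\kappa_0P(\log D)/\rho$, then
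\begin{equation}\label{eq:Elow}
E_*(D,\rho)\ge\kappa_1\min\Big\{D,\ \frac{\rho^2D^2}{P\log D}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\textit{Upper bound.}
Use the scheme of Section~\ref{sec:scheme} with $w_k=1/K$ and $\tau=1/2$, where $K=P-1$. Let
\[
\Phi(t)=\sum_{|k|\le2K}\Big(1-\frac{|k|}{2K}\Big)e^{jkt}
\]
be the Fej\'er kernel, so that $\Phi\ge0$, $\mean\Phi=1$ and $\Phi(0)=2K$. Apply Lemma~\ref{lem:sweep} to $q$ and $\Phi$ with $\zeta=\min\{1/(16S),(1+4/\Delta)^{-1}\}$, and choose the grid as in \eqref{eq:grid}. By \eqref{eq:conc}, for large $M$ we have $|T-\E T|<1/8$ on $U$ with probability at least $2/3$. Assume this event.

The flat parts $\bar p_i$ contribute at most $1/16$ to $\E T$ at an empty point, and at least $15/16$ at each $\tilde u_i$. The ripples contribute
\[
X(u)=\operatorname{Re}\avg_{m}\avg_{k\in\cK}\hat e_m(k)e^{jk\phi_mu},\qquad
\hat e_m(k)=\sum_ie_i(f_m)e^{-jk\phi_mu_i}.
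\]
A marked empty point therefore has $X>1/4$, and an unmarked $\tilde u_i$ has $X<-1/4$. An overestimate by $J$ requires $J$ marked empty points that are $\Delta/2$-separated. An underestimate by $J$ requires $J$ unmarked points $\tilde u_i$. In either case there are $\Delta/2$-separated points $v_1,\dots,v_J$ with $|\sum_sX(v_s)|\ge J/4$.

Separation forces $J\le1+4/\Delta$, so
\[
\avg_m\avg_{k\in\cK}\Big|\sum_se^{jk\phi_mv_s}\Big|^2=\sum_{s,s'}\avg_mq\big(\phi_m(v_s-v_{s'})\big)\le J+\zeta J^2\le2J.
\]
The Fej\'er weights are at least $1/2$ for $|k|\le K$, and $|\hat e_m(-k)|=|\hat e_m(k)|$. Hence
\[
\avg_m\sum_{k\in\cK}|\hat e_m(k)|^2\le\avg_m\sum_{i,i'}e_i(f_m)e_{i'}(f_m)\Phi\big(\phi_m(u_i-u_{i'})\big)
\le\frac{\rho^2}4(2KD+2D^2)\le\rho^2D^2.
\]
The Cauchy--Schwarz inequality now gives $J^2/16\le2J\rho^2D^2/K$. Since $K\ge P/2$, this proves \eqref{eq:Eup}.

\textit{Lower bound.}
Take $\kappa_0=10^4$ and $J=\lfloor(D-1)/4\rfloor$. Then $J+1\ge D/4\ge2K+1$, and both bounds in \eqref{eq:filter} are at most $8P/D$.

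We first cover the filters $\gamma(\theta)$ of Lemma~\ref{lem:filter} by a small net. Let $\mathbf V$ have the columns $\mathbf v(k\theta)$, $|k|\le K$. Except at finitely many $\theta$ in each period, $\mathbf V$ has full column rank and $\Pi=\mathbf V(\mathbf V^H\mathbf V)^{-1}\mathbf V^H$. By Cramer's rule, $\gamma_s(\theta)$ is then a ratio of real trigonometric polynomials of degree at most $2KJ(2K+1)\le D^3$. It is bounded by $1$, so it extends continuously to the exceptional points. We use this extension, for which \eqref{eq:filter} remains true.

A nonconstant $\gamma_s$ takes each value at most $2D^3$ times per period, so its total variation is at most $4D^3$. The curve $\gamma(\theta)$ thus has $\ell_1$ length at most $4D^4$. Since $1/\rho\le D$, the curve contains an $\ell_1$ net of radius $\rho/8$ with at most $33D^5$ points.

Put $\nu=\min\{1,10^{-5}\rho^2D/(P\log D)\}$. For $|s|\le J$, let $Y_s$ independently equal $1$, $-1$ or $0$ with probabilities $\nu/2$, $\nu/2$ and $1-\nu$. Put $Y_s=0$ elsewhere. The convolution $Y*\gamma(\theta)$ is supported on $|s|\le2J$. Each entry is a sum of independent centered terms bounded by $8P/D$, with total variance at most $8\nu P/D$. Bernstein's inequality gives
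\[
\Pr\big\{|(Y*\gamma(\theta))_s|\ge\rho/8\big\}\le2\exp\Big(-\frac{\rho^2D}{8P(128\nu+6\rho)}\Big)\le2D^{-14}.
\]
Take a union bound over $s$ and the net, and use $|Y_s|\le1$ between net points. With probability at least $1-66D^{-8}>1/2$,
\begin{equation}\label{eq:small}
|(Y*\gamma(\theta))_s|\le\rho/4\qquad\text{for all }s\text{ and }\theta.
\end{equation}
The number of indices with $Y_s=-1$ is binomial with mean at least $\nu D/8$, which exceeds $100$ under our hypothesis. By Chebyshev's inequality, this number is at least $\nu D/16$ with probability above $1/2$. Fix a realization with both properties.

Use the $4J+1\le D$ directions $s/(2J)$, $|s|\le2J$, and put $\theta=\phi/(2J)$. The first scene has flat spectra $2(1+Y_s)$, with the source absent when $Y_s=-1$. The second has spectra $2(1+(Y*\gamma(\theta))_s)$. By \eqref{eq:small}, the latter exceed $1$ and have ripple at most $\rho$. By \eqref{eq:filter}, the two scenes have the same correlations at every frequency when their noise powers agree. Their counts differ by at least $\nu D/16$, so $E_*\ge\nu D/32$.
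\end{IEEEproof}

Thus the error is a small fraction of $D$ when $P\le D\ll P/\rho^2$. Once $D/\log D\ge\kappa_0P/\rho^2$, an error of a fixed fraction of $D$ is unavoidable.

\section{Comparison of Array Geometries}\label{sec:geom}

Theorem~\ref{thm:main} reduces the comparison of arrays at small ripple to a comparison of their gains. Call a geometry \emph{generic} if $y_2-y_1,\dots,y_N-y_1$ are linearly independent over the rationals. Almost every geometry is generic.

\begin{theorem}\label{thm:gain}
Let $w^\circ$ be the conventional window.

(a) Every geometry satisfies $N/2\le G(w^\circ)\le G_*\le N^2/2$ and $G(w^\circ)\le N(N-1)/\max_k\eta(k)$.

(b) A hole-free co-array satisfies $\pi P/4\le G_*<3P/2$. The sine window $w_k\propto\sin(\pi k/P)$ has gain at least $\pi P/4$.

(c) For a generic geometry, $G_*=G(w^\circ)$. This value depends only on $N$ and equals $(e/2+o(1))N$ as $N\to\infty$.
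\end{theorem}
\begin{IEEEproof}
Let $Z(t)=\sum_ne^{jy_nt}$ and $h(t)=2\sum_{k\in\cK}\cos kt$. Every window has $1=\mean{q\,(h-\mu)}$ for every constant $\mu$. Hence
\begin{equation}\label{eq:osc}
G_*\le\tfrac12(\sup h-\inf h).
\end{equation}

(a) Since $|Z|^2=N+2\sum_k\eta(k)\cos kt\ge0$, we have $h\ge-N-2\sum_k(\eta(k)-1)=2K-N^2$. Also $h\le2K$, so \eqref{eq:osc} gives $G_*\le N^2/2$. The conventional response is $q=(|Z|^2-N)/(N(N-1))$, which lies in $[-1/(N-1),1]$. Its negative part is at most $(1-q)/N$ and its mean is zero, so $\mean{|q|}\le2/N$. Finally, $\mean{|q|}\ge w_k^\circ/2$ for each $k$.

(b) Let $\tilde q(t)=\sum_{k=1}^{P-1}\sin(\pi k/P)\cos kt$. The three-term recurrence for the sine gives
\[
2\big(\cos t-\cos(\pi/P)\big)\tilde q(t)=\sin(\pi/P)(1+\cos Pt).
\]
So $\tilde q\ge0$ for $|t|\le\pi/P$, and $\tilde q\le0$ on the rest of $[-\pi,\pi]$. Using $\mean{\tilde q}=0$ and then pairing $k$ with $P-k$, we obtain
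\[
\mean{|\tilde q|}=\frac1\pi\int_{-\pi/P}^{\pi/P}\tilde q\,dt=\frac2\pi\sum_k\frac{\sin^2(\pi k/P)}{k}
=\frac1{\pi P}\sum_k\frac{\sin^2(\pi k/P)}{(k/P)(1-k/P)}\le\frac{4\tilde q(0)}{\pi P}.
\]
The last step uses $\sin\pi x\le4x(1-x)$ on $[0,1]$. For the upper bound, put $n=2P-1$. Then $1+h(t)=\sin(nt/2)/\sin(t/2)\le n$. On $[0,\pi]$ this function is negative only when $t>2\pi/n$, where it is at least $-1/\sin(\pi/n)\ge-n/2$. Thus \eqref{eq:osc} gives $G_*\le3n/4$.

(c) All pairs of sensors have distinct lags. By the Kronecker--Weyl theorem,
\[
\mean{|q|}=\E\Big|\sum_{n<n'}w_{nn'}\cos(\theta_n-\theta_{n'})\Big|
\]
for independent uniform phases $\theta_n$. This is convex in $w$ and invariant under permutations of the sensors. Averaging over permutations shows that the constant window $w^\circ$ minimizes it. With $Z_N=\sum_ne^{j\theta_n}$, we obtain
\[
G_*=\frac{N-1}{\E\big||Z_N|^2/N-1\big|}.
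\]
By the central limit theorem, $|Z_N|^2/N$ converges in law to a unit exponential variable. Its second moment is $2-1/N$, which gives uniform integrability. The denominator therefore tends to $\int_0^\infty|x-1|e^{-x}dx=2/e$.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:gain}(b) show that a hole-free co-array has capacity of order $P/\rho$, with absolute constants, for all $P\ge2$ and $0<\rho\le1$. The six-sensor MRA simulated in \cite{LiuBuck} has $P=14$, so its ACM can report at most 13 sources. At $\rho=0.1$, the same geometry counts at least 109 sources with the sine window, given enough scale and bins. No receiver with this geometry counts 594.

A two-level nested array with even $N$ has $P=N(N+2)/4$ and $\eta(1)=N/2$ \cite{Nested}. Its conventional window has gain at most $2(N-1)$, whereas its sine window has gain at least $\pi N(N+2)/16$. The latter is within a factor $8/\pi$ of the gain of any $N$-sensor linear array. A generic array has the largest possible number of lags, and conventional periodogram averaging with peak counting attains its capacity as $\rho\to0$. Its gain is nevertheless only of order $N$. The arithmetic structure of the lags therefore matters as well as their number.

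\section{Conclusion}

This paper determined how many separated, uncorrelated Gaussian sources a linear array of free scale can count under worst-case spectral ripple $\rho$. For every fixed geometry the answer is asymptotic to $G_*/\rho$ as $\rho\to0$, and lag-windowed periodogram averaging attains it with one snapshot. Additional bandwidth, aperture, snapshots or SNR cannot raise this limit. Hole-free co-arrays have a second limit near $P/\rho^2$ for approximate counting. The examples use ripple that may vary rapidly with frequency and is matched to the source directions, so they do not bound the capacity for smooth or independently random spectra. The rate of convergence in \eqref{eq:limit} and the need for the logarithm in \eqref{eq:Elow} remain open.

\end{document}
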